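\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\def\T{\top}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\bJ{\mathbf{J}}
\def\bS{\mathbf{S}}
\def\Jt{\widetilde{J}}
\def\tht{\widetilde{\theta}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Law{\mathrm{Law}}
\def\tr{\mathrm{tr}}

\title{A mean teacher algorithm that provably erases large forget sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
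\maketitle

\begin{abstract}
Language models can be made to suppress a large forget set by gradient ascent, regularized on generic text in place of the retain set. Can such a procedure remove the information from the weights, or does it only hide it? We show that it can remove it, for linearized models with $d=O(n)$ parameters trained with weight decay on $n$ independent examples with concentrated features. One ascent step, $O(d\log n)$ calibrated mean teacher steps on unlabeled contexts, and a small Gaussian perturbation leave $O(\log n)$ nats of information about the \emph{entire} forget set. This holds even when the forget set is a constant fraction of the data, in which case the perturbation alone can leave $\Omega(n)$ nats. No retain example is used, and the squared distance to the retrained model is at most of the order of the forget fraction, plus the size of the perturbation. An adversary who knows $B$ bits about the retain set gains only $O(B/n)$ more nats. For logistic regression we also prove a converse: a preconditioned ascent step has vanishing leakage per example if and only if its preconditioner is close to that of a leverage-corrected natural gradient.
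\end{abstract}

\section{Introduction}

A request to unlearn private or copyrighted text asks for weights that no longer carry information about that text. For language models, the request usually comes with three difficulties. The forget set is large, with millions of tokens in the MUSE benchmark \citep{shi}. The model has enough parameters to memorize individual examples. Finally, the rest of the training data may be unavailable.

\citet{klochkov} addresses this situation with the mean teacher algorithm of \citet{tarvainen}. He shows that it follows a slow natural gradient descent \citep{amari}, and he replaces the retain set with public text. In his experiments, this lowers the leakage measured by a membership inference attack. However, finetuning on unrelated data brings the forgotten answers back. His theorem describes the trajectory of the algorithm, and it leaves open whether a natural gradient computed on public data can erase anything.

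The theory of certified removal \citep{guo,sekhari} does not settle this question. It approximates the retrained model with a Newton step and covers the approximation error with noise. When the dimension $d$ is proportional to the sample size $n$, this program was carried out by \citet{zou} and \citet{pandey}, in the latter case for $o(n^{1/4}/\mathrm{polylog}\,n)$ deletions. \citet{shang} reach a linear number of sequential deletions. All three works use the Hessian of the retain set. Closest to our setting, \citet{basaran} use the Hessian of a surrogate dataset and enlarge the noise to cover the additional error. \citet{xie} use a subsample of the retain set and obtain minimax estimation rates for $d\ll n$, without a privacy guarantee. Gauss--Newton ascent has also been applied to language models by \citet{mckinney}. On the negative side, \citet{radic} show for several standard learners that worst-case certification is impossible from the weights and the forget set alone.

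When $d\asymp n$, a sample Hessian is far from its expectation. Public data then cannot predict the retraining displacement with small relative error. We show that an accurate prediction is unnecessary. For one particular preconditioner, the error is as large as before, but it is nearly \emph{independent of the forget set}, because it is scrambled by the fluctuations of the retain Hessian. This preconditioner is a natural gradient with a correction for leverage, and mean teacher computes it with batch size one.

We measure forgetting by the mutual information between the released weights and the forget set, in the spirit of \citet{golatkar} and \citet{xustrohmer}. For a forget set of any size $m<n$, we obtain a total leakage of order $(m/n)\log n$ if two small matrices are saved during training. If the forget, retain and public data share one distribution, we obtain $O(\log n)$ with nothing saved. To our knowledge, these are the first guarantees of this kind for a constant fraction of the data in proportional dimension without the retain set. They cover white-box attacks and any later finetuning on unrelated data.

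Our guarantee differs from a certificate. It averages over the data, and it assumes that the adversary does not know the whole retain set. Relying on such uncertainty is the idea behind distributional notions of privacy \citep{bassily}. Here little uncertainty is needed: the leakage per example vanishes as long as the adversary knows $o(n^2)$ bits about the retain set, which consists of order $nd$ numbers. Our results are theoretical, and they concern models that are linear in their parameters.

\section{Unlearning set-up and description of the method}

On a context $x$, the model outputs $k$ logits $h(x;\theta)=h_{base}(x)+J(x)^\T\theta$, where $\theta\in\R^d$ and $J(x)\in\R^{d\times k}$. This covers a softmax head on frozen features, as well as finetuning of a network linearized at a base model, with $J$ the Jacobian. We write an example as $z=(J,y)$ and its loss as $\ell(J^\T\theta,y)$. The label $y$ holds the target token and the base logits. Several dependent tokens can be grouped into one example by increasing $k$. We have three sources of data:
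\begin{itemize}
\item the \emph{forget set} $D_f=(z_1,\dots,z_m)$;
\item the \emph{retain set} $D_r=(z_{m+1},\dots,z_n)$, which is not available during unlearning;
\item unlabeled \emph{public contexts}, with Jacobians $\Jt_1,\Jt_2,\dots$
\end{itemize}
For a weight decay $\lambda>0$, set
\[
L_f(\theta)=\frac1n\sum_{j\le m}\ell(J_j^\T\theta,y_j),\qquad
F(\theta)=\frac1n\sum_{j\le n}\ell(J_j^\T\theta,y_j)+\frac\lambda2\|\theta\|^2 .
\]
The trained model $\theta_0$ minimizes $F$, and the retrained model $\theta_r$ minimizes $F-L_f$. Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$.

\begin{condition}\label{cond}
We have $n\ge3$ and $1\le m<n$, and the following holds for a constant $K\ge1$.
\begin{enumerate}
\item The dimension satisfies $d\le Kn$. For every $y$, the function $\ell(\cdot,y)$ is convex and $C^4$, and its derivatives of orders one to four have norm at most $K$.
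\item The training examples and the public Jacobians are independent. The retain examples are identically distributed, and so are the public Jacobians.
\item Each Jacobian satisfies $\|J\|^2\le Kd$ and $\|\E JJ^\T\|\le K$. For all $\Phi\in\R^{d\times d}$ and $p\ge1$,
\begin{equation}\label{hw}
\|J^\T\Phi J-\E J^\T\Phi J\|_{L^p}\le K\big(\sqrt p\,\|\Phi\|_F+p\|\Phi\|\big).
\end{equation}
\end{enumerate}
\end{condition}

Cross entropy satisfies the first item. Eq.~\eqref{hw} is the Hanson--Wright inequality. For a softmax head we have $J=I_k\otimes\phi$, and the third item holds if $\phi$ is a bounded linear image of at most $d$ independent, bounded, centered coordinates \citep{rudelson}. It also holds if $\phi$ is a centered Lipschitz image of a uniform point on the sphere of radius $\sqrt d$ in $\R^d$ \citep{adamczak}. We assume nothing about the dependence of $y$ on $J$, and each forget example may have its own distribution. Throughout the paper, positive constants $C,c$ depend only on $K$, $k$ and $\lambda$.

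Let $\cS=\{A\in\R^{k\times k}:0\preceq A\preceq KI\}$. For a Jacobian $J$ from the retain distribution, define the linear maps
\[
H_A=\E[JAJ^\T],\qquad \Gamma(R)=\frac1n\E[J^\T RJ].
\]
The expectation is over $J$ only, also when $A$ or $R$ is random. The matrix $H_A$ is the Gauss--Newton Hessian with the curvature of the loss replaced by $A$. For a softmax head it equals $A\otimes\E\phi\phi^\T$, the Kronecker form of \citet{martens}. We define $H^{pt}_A$ in the same way for the public distribution, and we measure the mismatch by
\[
\Delta=\sup\{\|H_A^{pt}-H_A\|_F:\ A=A^\T,\ \|A\|\le1\}.
\]
Thus $\Delta=0$ if the second moments agree, and $\Delta^2\le Cr$ if they differ by matrices of rank $r$.

Let $S_j=\nabla^2\ell(J_j^\T\theta_0,y_j)$ and $R_0=\nabla^2F(\theta_0)^{-1}$. We define
\begin{equation}\label{astar}
\psi(S,\Gamma)=S(I+\Gamma S)^{-1},\qquad
A_0=\frac1n\sum_{j>m}\psi\big(S_j,\Gamma(R_0)\big),\qquad A_\star=\E A_0 .
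\end{equation}
Our method approximates the single natural gradient step
\begin{equation}\label{step}
\theta_0+P_\star\nabla L_f(\theta_0),\qquad P_\star=(H_{A_\star}+\lambda I)^{-1}.
\end{equation}
The matrix $\Gamma(R_0)$ plays the role of a leverage and has norm $O(d/n)$. In low dimension it can be ignored, and $A_0$ is the average curvature times the retained fraction. In proportional dimension, $\psi$ discounts the curvature. Corrections of this form are known from the cavity method \citep{opper} and from high-dimensional M-estimation \citep{elkaroui,bellec}.

\section{Mean teacher algorithm and the information it leaves in the weights}

Algorithm~\ref{alg} is the mean teacher iteration of \citet{klochkov} without momentum, with three changes. The forget loss is used in the first step only. The divergence is $\frac12(h-h')^\T A(h-h')$, a version of his quadratic KL loss with a constant matrix in place of the softmax covariance. Finally, we release the teacher with added noise. His analysis shows that a teacher with contraction parameter $\kappa$ induces the damping $\kappa/(1-\eta\kappa)$. We make this damping equal to the weight decay, and write $\rho=1-\eta\kappa$.

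\begin{algorithm}[tb]
\caption{Mean teacher with one ascent step}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} trained model $\theta_0$, forget set $D_f$, matrix $A\in\cS$, noise level $s\in(0,1]$
\STATE Set $\eta=1/(K^2d)$, \ $\rho=1/(1+\eta\lambda)$, \ $T=\lceil\log n/\log(1/\rho)\rceil$, \ $g=\nabla L_f(\theta_0)$
\STATE $\theta_1\leftarrow\theta_0+g/\lambda$, \quad $\theta_1'\leftarrow\rho\theta_0+(1-\rho)\theta_1$
\FOR{$t=1$ {\bfseries to} $T-1$}
\STATE Sample a public context with Jacobian $\Jt_t$
\STATE $\theta_{t+1}\leftarrow\theta_t-\eta\Jt_tA\Jt_t^\T(\theta_t-\theta_t')$
\STATE $\theta_{t+1}'\leftarrow\rho\theta_t'+(1-\rho)\theta_{t+1}$
\ENDFOR
\STATE {\bfseries Return:} $\tht=\theta_T'+\xi$, where $\xi\sim N(0,s^2I/n)$
\end{algorithmic}
\end{algorithm}

The algorithm makes one pass over $D_f$, uses $T=O(d\log n)$ public contexts, and needs $O(d)$ working memory. The adversary sees $\tht$, knows all the distributions, and holds some side information $W$ about the retain set. It does not see $\theta_0$ or the internal quantities of the algorithm.

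\begin{theorem}\label{main}
Assume Condition~\ref{cond}. Let $W$ be any function of $D_r$ with at most $2^B$ values. The input $A\in\cS$ may be random and may depend on the training data, provided that Algorithm~\ref{alg} draws its contexts and its noise afresh. Set
\[
\varepsilon=\frac{\log n+\Delta^2}{n}+\frac{B}{n^2}+\E\|A-A_\star\|^2 .
\]
\begin{enumerate}
\item[(a)] The information left about the whole forget set satisfies
\[
I(\tht;D_f\mid W)\le Cm\varepsilon/s^4 .
\]
\item[(b)] The laws of $(\tht,D_f,W)$ and $(\theta_r+\xi,D_f,W)$ are within $Cm\sqrt\varepsilon/s^2$ in total variation.
\item[(c)] With probability at least $1-e^{-n}$, we have $\|\theta_T'-\theta_0\|\le C\|\theta_r-\theta_0\|$. Moreover,
\[
\E\|\tht-\theta_r\|^2\le C\,\frac{m(m+d)}{n^2}+\frac{s^2d}{n}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app_main}. We show below how to obtain $\varepsilon=O(\log n/n)$ when $\Delta=O(1)$ and $B=O(n\log n)$. The total leakage is then $O((m/n)\log n)$ for fixed $s$, and at most $O(\log^5n)$ for the vanishing noise level $s=1/\log n$. If $m=o(n/\log n)$ and $s\to0$ slowly enough, both the total leakage and the distance to the retrained model tend to zero. If $m=o(\sqrt{n/\log n})$, the output is also indistinguishable from noisy retraining.

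For cross entropy, the expected KL divergence between the predictions of two models on a fresh context is at most $K$ times their squared distance. Part (c) therefore bounds the divergence from retraining by $O(m/n+s^2)$. Notice that the noise does not grow with $m$. Covering the bound in (c) by the usual sensitivity argument would take a variance of order $m/n$ per coordinate when $d\asymp n$.

\subsection*{Choosing the matrix $A$}

Only a $k\times k$ matrix has to be calibrated. We give two ways to do it.
\begin{enumerate}
\item \emph{With saved statistics.} At the end of training, draw one public Jacobian $\Jt$. Save $\widetilde\Gamma=\Jt^\T R_0\Jt/n$ and $\frac1n\sum_{j\le n}\psi(S_j,\widetilde\Gamma)$. When the request arrives, obtain $A$ by subtracting the terms with $j\le m$.
\item \emph{With nothing saved.} The teacher has the form $\theta_T'=\theta_0+P(A)g$ for a random matrix $P(A)$, so running the loop multiplies any given vector by $P(A)$. Start from $A^{(0)}=0$. Using fresh public contexts in each round, let $\Gamma^{(l)}$ be the Frobenius projection of $\Jt^\T P(A^{(l)})\Jt/n$ onto the positive semidefinite matrices, and put $A^{(l+1)}=\frac1m\sum_{j\le m}\psi(S_j,\Gamma^{(l)})$. After $L=\lceil(1+K^2/\lambda)\log n\rceil$ rounds, return $A=(1-m/n)A^{(L)}$.
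\end{enumerate}

\begin{proposition}\label{calib}
Under Condition~\ref{cond}, the first method gives $\E\|A-A_\star\|^2\le C(1+\Delta^2)/n$. If all $n$ training examples are identically distributed and $\Delta=0$, the second method gives $\E\|A-A_\star\|^2\le C(1/m+\log n/n)$.
\end{proposition}

The proof is in Appendix~\ref{app_calib}. With the second method, the whole procedure uses only $\theta_0$, $D_f$ and $O(d\log^2n)$ unlabeled contexts, and for every $m<n$ it achieves
\[
I(\tht;D_f\mid W)\le C\,(\log n+B/n)/s^4 .
\]

\subsection*{Membership inference and relearning}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $X$ be computed from $\tht$, $W$ and any independent data. Let $f$ take values in $[0,1]$, and let $z_i'$ be an independent copy of $z_i$. Then
\[
\frac1m\sum_{i\le m}\big|\E f(X,z_i)-\E f(X,z_i')\big|\le C\sqrt\varepsilon/s^2 .
\]
\end{corollary}
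\begin{proof}
Independence and data processing give $\sum_iI(X;z_i)\le I(X;D_f)\le I(\tht;D_f\mid W)$. Apply Pinsker's inequality to each term, and then Jensen's inequality.
\end{proof}

For example, $f$ can be a membership test, or $X$ can be a finetuned model and $f$ its score on a question about $z_i$. In either case, forgotten examples behave like held-out ones. With $O(\log n)$ bits per number, $W$ can contain the retrained model as a reference, together with any $o(n/\log n)$ retain examples, and the term $B/n^2$ still vanishes.

\subsection*{Why the method works}

Adding one forget example with logit gradient $v$ changes the teacher by approximately $MJv/n$, where
\[
M=P(I-GR)-R .
\]
Here $P$ is the preconditioner, $G$ is the Hessian of the other forget examples, and $R$ is the inverse Hessian of the training objective without the new example. The matrix $M$ need not be small: its squared Frobenius norm can be of order $d$. However, for $P=P_\star$ it is nearly centered, and its randomness is spread over order $d^2$ entries. The weights contain only $d$ numbers, which is too few to reveal much about $M$. We show that the conditional mean of $M$, given the rounded weights and $W$, has squared Frobenius norm of order $\log n+B/n$. To the adversary, $MJv$ then looks like additional noise.

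\section{Other update directions}

We now ask which other preconditioners can replace $P_\star$ in \eqref{step}. Already for logistic regression, the answer is essentially none.

\begin{theorem}\label{converse}
Assume Condition~\ref{cond} with $k=1$, $y\in\{-1,1\}$ and $\ell(h,y)=\log(1+e^{-yh})$. Suppose that $\E J_iJ_i^\T\succeq I/K$ for $i\le m$. Let $P$ be a deterministic matrix with $\|P\|\le K$, and put $\tht=\theta_0+P\nabla L_f(\theta_0)+\xi$, with $\xi$ as in Algorithm~\ref{alg}. Then, for $\delta_P=\|P-P_\star\|_F^2/n$,
\[
c\Big(\delta_P-C\sqrt{\frac{\log n}{n}}\Big)_+^2\ \le\ \frac{I(\tht;D_f)}{m}\ \le\ \frac{C}{s^4}\Big(\delta_P+\frac{\log n}{n}\Big).
\]
In particular, for fixed $s$, the leakage per example vanishes as $n\to\infty$ if and only if $\delta_P\to0$.
\end{theorem}

The proof is in Appendix~\ref{app_conv}. Let $d\asymp n$, $m\le n/2$, and let $\Sigma=\E JJ^\T$ for the retain distribution. Each of the following choices leaves $\Omega(m)$ nats.
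\begin{enumerate}
\item \emph{Noise alone}, that is, $P=0$.
\item \emph{A wrong step size}, $P=\gamma P_\star$ for a fixed $\gamma\ne1$. Going too far leaks just as stopping early does.
\item \emph{A plain gradient ascent step}, $P=\gamma I$ for any bounded $\gamma$, provided that the features are anisotropic, in the sense that $\|\Sigma-(\tr\Sigma/d)I\|_F^2=\Omega(d)$.
\end{enumerate}

\section{Conclusion}

Our findings for linearized models are the following.
\begin{enumerate}
\item Unlabeled public data with matching second moments can replace the retain set, even when a constant fraction of the training data has to be forgotten.
\item After a calibrated step, finetuning on unrelated data cannot give the forgotten examples a non-negligible advantage over held-out ones.
\item The natural gradient was proposed as a way to preserve utility. Among preconditioned ascent steps, it is also necessary for privacy.
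\end{enumerate}
The results have several limitations. We treat $k$ and $\lambda$ as constants, and we consider a single request. Part (a) of Theorem~\ref{main} erases the examples, while the output may still depend on the distribution they came from, so it does not address removal of a whole topic. We make no claim against an adversary who knows all of $D_r$ or holds $\theta_0$. Nonlinear networks remain open, as does the original version of mean teacher, which recomputes the forget gradient at every step.

\appendix

\section{Proof of Theorem~\ref{main}}\label{app_main}

We bound the information about one forget example given all the others, and then sum over the examples. The main step is to show that the matrix $M$ stays nearly centered and spread out after we condition on everything else that determines the output. The tools we borrow are the martingale method for resolvents \citep{bai,louart}, the leave-one-out expansion of \citet{elkaroui}, the second moment formula for Gaussian mixtures \citep{ingster}, and the principle that a short message cannot bias a sub-Gaussian statistic by much \citep{russo}.

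\paragraph{Notation.} We write $\langle\Phi,Q\rangle=\tr(\Phi^\T Q)$. The notation $Y=O_*(a)$ means that $\|Y\|_{L^p}\le C_pa$ for every $p\ge1$, where $C_p$ depends on $p,K,k,\lambda$. Such bounds can be multiplied, by H\"older's inequality. If a statement involves a constant $C_0$, the constants in its conclusion may depend on it. We use the following facts.

\begin{enumerate}
\item[(F1)] Any two columns of a Jacobian satisfy $\|\E J^a(J^b)^\T\|\le K$, by Cauchy--Schwarz. Hence $\|\E J^\T\Phi J\|\le C\min\{\sqrt d\|\Phi\|_F,\,d\|\Phi\|\}$. For symmetric $A$ we have $\|H_A\|\le K\|A\|$. Taking $\Phi=uu^\T$ in \eqref{hw} gives $\|J^\T u\|_{L^p}\le C\sqrt p\|u\|$.
\item[(F2)] For $N$ independent Jacobians, $\|\sum_jJ_jJ_j^\T\|\le C(N+d+t)$ with probability at least $1-e^{-t}$. This follows from (F1), the Chernoff bound, and a union bound over a $1/4$-net of the sphere. In particular, $\bJ=[J_1,\dots,J_n]=O_*(\sqrt n)$.
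\item[(F3)] For $S\in\cS$ and $\Gamma\succeq0$, we have $\psi(S,\Gamma)=S^{1/2}(I+S^{1/2}\Gamma S^{1/2})^{-1}S^{1/2}\in\cS$. The identity $\psi(S,\Gamma)-\psi(S,\Gamma')=\psi(S,\Gamma)(\Gamma'-\Gamma)\psi(S,\Gamma')$ shows that $\psi$ is $K^2$-Lipschitz in $\Gamma$. Since $\det(I+\Gamma S)\ge1$, all derivatives of $\psi$ are bounded on bounded sets of such pairs.
\item[(F4)] If $\E Y=0$ and $\|Y\|_{L^p}\le a\sqrt p+bp$ for all $p\geq 1$, with $0\le b\le a$, then $\E e^{tY}\le e^{Ca^2t^2}$ for $|t|\le c/b$. The converse holds up to constants \citep[Sections 2.3--2.4]{blm}.
\item[(F5)] Conditionally on an event of probability at least $e^{-h}$, the $L^p$ norm of $Y$ is at most $e\|Y\|_{L^{p+h}}$. For at most $e^h$ variables, $\|\max_l|Y_l|\|_{L^p}\le e\max_l\|Y_l\|_{L^{p+h}}$. Both follow by passing to the moment of order $p+h$.
\item[(F6)] Let $\xi\sim N(0,\tau^2I)$ be independent of $\omega$, and let $\omega'$ be an independent copy of $\omega$. Then $\KL(\Law(\omega+\xi)\,\|\,\Law(\xi))$ is at most $\E\|\omega\|^2/(2\tau^2)$, by convexity. It is also at most $\log\E\exp(\langle\omega,\omega'\rangle/\tau^2)$, which is the logarithm of the second moment of the likelihood ratio.
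\end{enumerate}

\subsection{Mean teacher as a random preconditioner}

\begin{lemma}\label{mart}
Let $Q$ be a matrix-valued function of independent random variables, with $\|Q\|\le C_0$. Suppose that for all $\Phi$ and $p\ge1$, the $j$-th Doob martingale increment of $\langle\Phi,Q\rangle$ has $L^p$ norm at most $w_j(\sqrt p\|\Phi\|_F+p\|\Phi\|)$ given the past. Suppose also that the numbers $w_j$ satisfy $\max_jw_j\le C_0/N$ and $\sum_jw_j^2\le C_0/N$. Then
\[
\|\langle\Phi,Q-\E Q\rangle\|_{L^p}\le C\sqrt{p/N}\,\|\Phi\|_F\qquad\text{for all $\Phi$ and $p\ge1$}.
\]
\end{lemma}
\begin{proof}
Apply (F4) to each increment, multiply the bounds, and apply the converse. This gives the bound $C(\sqrt{p/N}\|\Phi\|_F+(p/N)\|\Phi\|)$, which suffices for $p\le N$. For $p>N$, let $r=\lceil p/N\rceil$, and let $\Phi_1$ be the part of $\Phi$ formed by its $r$ largest singular values. Then $|\langle\Phi_1,Q-\E Q\rangle|\le2C_0\sqrt r\|\Phi\|_F$. We apply the previous bound to $\Phi-\Phi_1$, whose operator norm is at most $\|\Phi\|_F/\sqrt r$.
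\end{proof}

We call a random matrix $P$ \emph{admissible} if it is independent of the training data and, for a constant $C_0$,
\begin{equation}\label{adm}
\|P\|\le C_0,\qquad\|\langle\Phi,P-\E P\rangle\|_{L^p}\le C_0\sqrt{p/d}\,\|\Phi\|_F\quad\text{for all $\Phi$ and $p\ge1$}.
\end{equation}

\begin{lemma}\label{mt}
In Algorithm~\ref{alg} we have $\theta_T'=\theta_0+P(A)g$, where $P(A)$ depends only on $A$ and the public Jacobians, and $\|P(A)\|\le1/\lambda$. For deterministic $A,A'\in\cS$ and $g\in\R^d$, the matrix $P(A)$ is admissible, and
\begin{align}
\|\E P(A)-(H^{pt}_A+\lambda I)^{-1}\|&\le1/(\lambda n),\label{bias}\\
\E\|(P(A)-P(A'))g\|^2&\le C\|A-A'\|^2\|g\|^2.\label{lip}
\end{align}
\end{lemma}
\begin{proof}
Put $\Pi_t=I-\eta\Jt_tA\Jt_t^\T$, so that $0\preceq\Pi_t\preceq I$. The lag $u_t=\theta_t-\theta_t'$ satisfies $u_1=\rho g/\lambda$ and $u_{t+1}=\rho\Pi_tu_t$. With $\theta_0'=\theta_0$, we also have $\theta_t'-\theta_{t-1}'=\eta\lambda u_t$. Therefore,
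\[
P(A)=\eta\sum_{t=1}^T\rho^t\,\Pi_{t-1}\cdots\Pi_1,\qquad\|P(A)\|\le\frac{\eta\rho}{1-\rho}=\frac1\lambda .
\]
By independence, $\E P(A)=(H_A^{pt}+\lambda I)^{-1}\big(I-\rho^T(I-\eta H_A^{pt})^T\big)$. Since $\rho^T\le1/n$, this gives \eqref{bias}.

The part of $P(A)$ that depends on $\Jt_j$ is $\rho^jY_j\Pi_jV_j$. Here $V_j=\Pi_{j-1}\cdots\Pi_1$ depends on the past, while $Y_j=\eta\sum_{t=j+1}^T\rho^{t-j}\Pi_{t-1}\cdots\Pi_{j+1}$ depends on the future and has norm at most $1/\lambda$. The Doob increment is thus $-\eta\rho^j(\E Y_j)(\Jt_jA\Jt_j^\T-H^{pt}_A)V_j$. By \eqref{hw}, Lemma~\ref{mart} applies with $w_j=C\eta\rho^j$ and $N=d$. This proves admissibility.

For \eqref{lip}, let $u_t'$ be the lag for $A'$, so that $\|u_t'\|\le\rho^t\|g\|/\lambda$. Put $b_t=u_t-u_t'$ and $\alpha=\|A-A'\|$. Then $b_1=0$ and
\[
b_{t+1}=\rho\big(\Pi_tb_t-\eta\Jt_t(A-A')\Jt_t^\T u_t'\big).
\]
We have $\|\Jt_t^\T\Pi_tb_t\|\le2\|\Jt_t^\T b_t\|$ and $\eta\|\Jt_t\|^2\le1$. Averaging over $\Jt_t$ gives
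\[
\E_{\Jt_t}\|b_{t+1}\|^2\le\rho^2\big(\|b_t\|^2+C\eta\alpha\|b_t\|\|u_t'\|+C\eta\alpha^2\|u_t'\|^2\big)\le\rho\|b_t\|^2+C\eta\alpha^2\rho^{2t+2}\|g\|^2,
\]
where we used Young's inequality and $\rho^2(1+\eta\lambda)=\rho$. It follows that $\E\|b_t\|^2\le C\rho^t\alpha^2\|g\|^2$. Finally, $(P(A)-P(A'))g=\eta\lambda\sum_tb_t$ and $\eta\sum_t\rho^{t/2}\le C$.
\end{proof}

By the resolvent identity, \eqref{bias} implies
\begin{equation}\label{bias2}
\|\E P(A)-P_\star\|_F^2\le C\big(1+\Delta^2+d\|A-A_\star\|^2\big).
\end{equation}

\subsection{A uniform lemma for the inverse Hessian}

The curvatures $S_j$ depend on all the data. We deal with this through a bound that holds for all curvatures at once.

\begin{lemma}\label{res}
Let $\cI\subseteq\{1,\dots,n\}$. For $j\in\cI$, let $J_j$ be independent Jacobians from the retain distribution. For $j\notin\cI$, let $J_j$ be deterministic, with $\|\sum_{j\notin\cI}J_jJ_j^\T\|\le C_0n$. For any $\bS=(S_1,\dots,S_n)\in\cS^n$, define
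\begin{gather*}
G=\frac1n\sum_{j\notin\cI}J_jS_jJ_j^\T,\qquad R=\Big(\lambda I+G+\frac1n\sum_{j\in\cI}J_jS_jJ_j^\T\Big)^{-1},\\
A(\bS)=\frac1n\sum_{j\in\cI}\psi(S_j,\Gamma(R)),\qquad\cE(\bS)=I-(\lambda I+G+H_{A(\bS)})R .
\end{gather*}
Then, for all $\Phi$ and $p\ge1$,
\[
\Big\|\sup_{\bS}|\langle\Phi,\cE(\bS)\rangle|\Big\|_{L^p}\le C\sqrt{p/n+\log n}\;\|\Phi\|_F .
\]
\end{lemma}
\begin{proof}
Fix $\bS$ first. For $j\in\cI$, let $R_j$ be defined as $R$ without the $j$-th term, and put $\Gamma_j=J_j^\T R_jJ_j/n$. The Woodbury formula gives
\begin{equation}\label{wood}
R=R_j-\frac1nR_jJ_j\psi(S_j,\Gamma_j)J_j^\T R_j,\qquad S_jJ_j^\T R=\psi(S_j,\Gamma_j)J_j^\T R_j .
\end{equation}
In particular, $\|R-R_j\|_F\le C$. By \eqref{hw}, conditionally on the other Jacobians,
\begin{equation}\label{gam}
\|\Gamma_j-\Gamma(R_j)\|_{L^p}\le C(\sqrt{pd}+p)/n .
\end{equation}

\textit{Fluctuations.} Let $Q_j=J_j^\T R_j\Phi R_jJ_j$, and let $\bar Q_j$ be its expectation over $J_j$. By \eqref{wood} and (F3), $\langle\Phi,R\rangle$ differs from the quantity $\langle\Phi,R_j\rangle-\frac1n\langle\bar Q_j,\psi(S_j,\Gamma(R_j))\rangle$, which does not depend on $J_j$, by at most
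\[
\frac Cn\big(\|Q_j-\bar Q_j\|+\|\bar Q_j\|\,\|\Gamma_j-\Gamma(R_j)\|\big).
\]
By (F1), $\|\bar Q_j\|\le C\min\{\sqrt d\|\Phi\|_F,d\|\Phi\|\}$. Using \eqref{hw}, \eqref{gam} and $d\le Kn$, the conditional $L^p$ norm of the display is at most $(C/n)(\sqrt p\|\Phi\|_F+p\|\Phi\|)$. The Doob increment obeys twice this bound, so Lemma~\ref{mart} yields
\begin{equation}\label{fluct}
\|\langle\Phi,R-\E R\rangle\|_{L^p}\le C\sqrt{p/n}\,\|\Phi\|_F,\qquad\|\Gamma(R-\E R)\|_{L^p}\le C\sqrt{p/n}\;\frac{\sqrt d}{n}.
\end{equation}
The second bound follows from the first, applied to each entry of $\Gamma$.

\textit{The mean.} Put $\bar\Gamma=\Gamma(\E R)$ and $\bar A=\frac1n\sum_{j\in\cI}\psi(S_j,\bar\Gamma)$. From \eqref{gam}, \eqref{fluct} and $\|R-R_j\|_F\le C$, we get $\|\Gamma_j-\bar\Gamma\|_{L^2}\le C\sqrt d/n$. Let $\|\Phi\|_F=1$. By the second identity in \eqref{wood},
\[
\langle\Phi,I-(\lambda I+G)R\rangle=\frac1n\sum_{j\in\cI}\langle J_j^\T\Phi R_jJ_j,\psi(S_j,\Gamma_j)\rangle .
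\]
Since $\|J_j^\T\Phi R_jJ_j\|_{L^2}\le C\sqrt d$, replacing $\Gamma_j$ with $\bar\Gamma$ changes the expectation of each summand by at most $Cd/n\le C$. This expectation becomes $\langle\Phi,H_{\psi(S_j,\bar\Gamma)}\E R_j\rangle$, and replacing $R_j$ with $R$ changes it by at most $C$. Hence,
\begin{equation}\label{mean}
\|I-(\lambda I+G+H_{\bar A})\E R\|_F\le C .
\end{equation}
Now write
\[
\cE(\bS)=\big[I-(\lambda I+G+H_{\bar A})\E R\big]-(\lambda I+G+H_{\bar A})(R-\E R)-H_{A(\bS)-\bar A}R .
\]
The last term has Frobenius norm at most $C\sqrt d\,\|\Gamma(R-\E R)\|$. By \eqref{fluct} and \eqref{mean}, for every $\Phi$ we obtain $\|\langle\Phi,\cE(\bS)\rangle\|_{L^p}\le C(1+\sqrt{p/n})\|\Phi\|_F$.

\textit{Uniformity.} Changing every $S_j$ by at most $n^{-2}$ changes $G$, $R$, $\Gamma(R)$ and $A(\bS)$ by at most $C/n$ in operator norm. It therefore changes $\cE(\bS)$ by at most $C$ in Frobenius norm. The set $\cS^n$ has a net of this mesh with at most $e^{Cn\log n}$ points, and (F5) completes the proof.
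\end{proof}

\subsection{Leave-one-out lemma}

Fix $i\le n$. We mark by a minus sign the objects obtained by deleting example $i$ and keeping the normalization $1/n$. This defines $F^-$ and $L_f^-$, as well as the counterparts $\theta^-,S_j^-,R^-,A^-$ of $\theta_0,S_j,R_0,A_0$. None of them depends on $z_i$. Put $v_i=\nabla\ell(J_i^\T\theta_0,y_i)$ and $e=-R^-J_iv_i/n$.

\begin{lemma}\label{loo}
We have $\|\theta_0-\theta^-\|\le C/\sqrt n$, and
\begin{equation}\label{loo1}
\theta_0-\theta^-=e+O_*(1/n),\qquad\nabla L_f^-(\theta_0)-\nabla L_f^-(\theta^-)=\nabla^2L_f^-(\theta^-)e+O_*(1/n).
\end{equation}
For deterministic $\Phi$ with $\|\Phi\|\le1$,
\begin{equation}\label{loo2}
\langle\Phi,R_0-R^-\rangle=O_*(1),\qquad A_0-A^-=O_*(1/n).
\end{equation}
Consequently,
\begin{equation}\label{es}
\mathrm{Var}\,\langle\Phi,R_0\rangle\le Cn,\qquad\E\|A_0-A_\star\|^2\le C/n .
\end{equation}
The lemma also holds for $m=0$.
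\end{lemma}
\begin{proof}
Put $\omega=\theta_0-\theta^-$. Since $\nabla F^-(\theta_0)=-J_iv_i/n$, strong convexity gives the bound on $\|\omega\|$. For $j\ne i$, (F1) applied to $J_i$ gives $\|J_j^\T e\|\le K\|J_i^\T R^-J_j\|/n=O_*(n^{-1/2})$. The Taylor remainder
\[
r_j=\nabla\ell(J_j^\T(\theta^-+e),y_j)-\nabla\ell(J_j^\T\theta^-,y_j)-S_j^-J_j^\T e
\]
is therefore $O_*(1/n)$. For a sum over any set of indices $j\ne i$,
\[
\Big\|\frac1n\sum_jJ_jr_j\Big\|\le\frac{\|\bJ\|}{n}\Big(\sum_j\|r_j\|^2\Big)^{1/2}=O_*(1/n).
\]
Summing over all $j\ne i$, we get $\nabla F^-(\theta^-+e)=-J_iv_i/n+O_*(1/n)$. Strong convexity now gives the first part of \eqref{loo1}. Summing over the forget indices gives the second part, because $\nabla L_f^-$ has Lipschitz constant at most $K\|\bJ\|^2/n=O_*(1)$.

Next, $\sum_j\|J_j^\T\omega\|^2\le\|\bJ\|^2\|\omega\|^2=O_*(1)$, so that $\sum_{j\ne i}\|S_j-S_j^-\|_F^2=O_*(1)$. We claim that for any $k\times k$ matrices $Z_j$ that have bounded norm and are functions of the examples other than $z_i$,
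\begin{equation}\label{claim}
\sum_{j\ne i}\langle Z_j,S_j-S_j^-\rangle=O_*(1).
\end{equation}
Indeed, by Taylor's formula the sum equals $\langle w,\omega\rangle+O_*(1)$. Here $w=\sum_{j\ne i}J_jc_j$, and the bounded vector $c_j$ is the contraction of $\nabla^3\ell(J_j^\T\theta^-,y_j)$ with $Z_j$. The vector $w$ is $O_*(n)$ and does not depend on $z_i$. By \eqref{loo1} and (F1), $|\langle w,\omega\rangle|\le K\|J_i^\T R^-w\|/n+O_*(1)=O_*(1)$.

Consider the difference of the Hessians,
\[
\Xi=R_0^{-1}-(R^-)^{-1}=\frac1n\sum_{j\ne i}J_j(S_j-S_j^-)J_j^\T+\frac1nJ_iS_iJ_i^\T .
\]
We have $\|\Xi\|_F\le\frac1n\|\bJ\|^2(\sum_{j\ne i}\|S_j-S_j^-\|_F^2)^{1/2}+C=O_*(1)$, and
\[
R_0-R^-=-R^-\Xi R^-+R^-\Xi R_0\Xi R^- .
\]
Paired with $\Phi$, the second term is at most $C\|\Xi\|_F^2$ in absolute value. The first term is $O_*(1)$, by \eqref{claim} with $Z_j=J_j^\T R^-\Phi R^-J_j/n$ and since the summand with index $i$ is bounded. This proves the first part of \eqref{loo2}, and it implies $\Gamma(R_0)-\Gamma(R^-)=O_*(1/n)$. By (F3),
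\[
A_0-A^-=\frac1n\sum_{j>m,\,j\ne i}\partial_S\psi\big(S_j^-,\Gamma(R^-)\big)[S_j-S_j^-]+O_*(1/n),
\]
and we apply \eqref{claim} to each entry.

Finally, \eqref{es} follows from the Efron--Stein inequality. It states that a function $Y$ of independent variables satisfies $\mathrm{Var}\,Y\le\sum_i\E(Y-Y_i)^2$ whenever $Y_i$ does not depend on the $i$-th variable \citep[Theorem 3.1]{blm}.
\end{proof}

\subsection{Information about one example}

The next lemma shows that a spread out matrix hides the vector it multiplies.

\begin{lemma}\label{mix}
Let $\Lambda\ge1$. Let $M$ be a random matrix such that $\|M\|\le C_0$ and $\|\langle\Phi,M\rangle\|_{L^p}\le C_0\sqrt{p\Lambda}\|\Phi\|_F$ for all $\Phi$ and $p\ge1$. Let $z=(J,y)$ be an example as in Condition~\ref{cond}, let $v=v(z)$ satisfy $\|v\|\le K$, and let $\zeta\sim N(0,s^2I/(2n))$. If $M$, $z$ and $\zeta$ are independent, then
\[
\E_z\,\KL\big(\Law(MJv/n+\zeta\mid z)\,\|\,\Law(\zeta)\big)\le C\Lambda/(ns^4).
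\]
\end{lemma}
\begin{proof}
Let $M'$ be an independent copy of $M$, and put $Q=J^\T M^\T M'J$ and $Y=2v^\T Qv/(ns^2)$. By (F6) and Jensen's inequality, the left-hand side is at most $\log\E e^Y$. The assumption with $\Phi=\E M$ gives $\|\E M\|_F^2\le C\Lambda$. Therefore,
\[
\E Y=\frac{2}{ns^2}\E\|(\E M)Jv\|^2\le\frac{2K^2}{ns^2}\E\|(\E M)J\|_F^2\le\frac{C\Lambda}{ns^2}.
\]
By \eqref{hw} and the bound $\|Q\|\le Cd$, we have $\|Q-\E_JQ\|_{L^p}\le C\min\{\sqrt{pd}+p,d\}\le C\sqrt{pd}$. The entries of $\E_JQ$ are $\langle M,M'\E J^b(J^a)^\T\rangle$. Conditioning on $M'$, we see that their $L^p$ norms are at most $C\sqrt{p\Lambda d}$. Thus $\|Y\|_{L^p}\le C\sqrt{p\Lambda d}/(ns^2)$. By (F4) with $b=0$, we get $\log\E e^Y\le\E Y+C\Lambda d/(n^2s^4)$.
\end{proof}

\begin{proposition}\label{one}
Let $P$ be admissible, let $W$ be as in Theorem~\ref{main}, and let $\xi\sim N(0,s^2I/n)$ be independent of everything else. Fix $i\le m$, denote by $D_f^-$ the other forget examples, and set
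\[
\vartheta=\theta_0+P\nabla L_f(\theta_0),\quad\vartheta^-=\theta^-+P\nabla L_f^-(\theta^-),\quad\beta=\frac{\log n+B/n+\|\E P-P_\star\|_F^2}{ns^4}.
\]
Then
\[
I(\vartheta+\xi;z_i\mid D_f^-,W)\le C\beta,\qquad\TV\big((\vartheta+\xi,D_f,W),(\vartheta^-+\xi,D_f,W)\big)\le C\sqrt\beta .
\]
Consequently, $I(\vartheta+\xi;D_f\mid W)\le Cm\beta$.
\end{proposition}

\begin{proof}
Write $R=R^-$, $G=\nabla^2L_f^-(\theta^-)$ and $M=P(I-GR)-R$. The matrix $M$ is $O_*(1)$ and does not depend on $z_i$. By \eqref{loo1},
\begin{equation}\label{expand}
\vartheta-\vartheta^-=(I+PG)e+PJ_iv_i/n+O_*(1/n)=MJ_iv_i/n+O_*(1/n).
\end{equation}

\medskip\noindent\textbf{Stage 1: a short summary of the other data.}
Let $\Gamma_i=\frac1n\E_{J_i}[J_i^\T RJ_i]$. The vectors $\theta^-$ and $\vartheta^-$ always lie in a ball of radius $C\sqrt d$. The matrices $\Gamma_i$ and $A^-$ lie in a bounded set of positive semidefinite matrices. Denote by $[\cdot]$ rounding to a fixed minimal $n^{-2}$-net of the corresponding set, and put
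\[
U_1=(W,[\theta^-],[\Gamma_i],[A^-]),\qquad U_2=[\vartheta^-],\qquad U=(U_1,U_2).
\]
These variables take at most $N_1$ and $N_2$ values, where $\log N_1\le B+Cd\log n$ and $\log N_2\le Cd\log n$. The triple $(D_f^-,U,M)$ is independent of $z_i$.

We show that $(U,z_i)$ nearly determines $v_i$. For $b\in\R^k$, the equation $v=\nabla\ell(b-[\Gamma_i]v,y_i)$ has a solution by Brouwer's theorem. If $v,v'$ are solutions for $b,b'$, then co-coercivity of the gradient of a smooth convex function gives
\[
\|v-v'\|^2/K\le\langle v-v',\,b-b'-[\Gamma_i](v-v')\rangle\le\|v-v'\|\|b-b'\|.
\]
Hence the solution is unique and $K$-Lipschitz in $b$. Let $\bar v$ be the solution for $b=J_i^\T[\theta^-]$. It is a function of $(U,z_i)$, and $\|\bar v\|\le K$. By \eqref{loo1} and \eqref{hw},
\[
J_i^\T\theta_0=J_i^\T[\theta^-]-[\Gamma_i]v_i+O_*(n^{-1/2}),
\]
so that $v_i-\bar v=O_*(n^{-1/2})$. Eq.~\eqref{expand} becomes
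\begin{equation}\label{expand2}
\vartheta=U_2+MJ_i\bar v/n+O_*(1/n).
\end{equation}

\medskip\noindent\textbf{Stage 2: the summary reveals little about $M$.}
We call a value $(D_f^-,u_1,u_2)$ \emph{good} if
\[
\Big\|\sum_{j\le m,\,j\ne i}J_jJ_j^\T\Big\|\le Cn,\qquad\Pr(u_1\mid D_f^-)\ge\frac1{n^4N_1},\qquad\Pr(u_2\mid u_1,D_f^-)\ge\frac1{n^4N_2}.
\]
By (F2), the remaining values have total probability at most $e^{-n}+2n^{-4}$. Given a good value, $\|M\|\le C$. We claim that, under the same conditioning,
\begin{equation}\label{spread}
\|\langle\Phi,M\rangle\|_{L^p}\le C\sqrt{p\Lambda}\,\|\Phi\|_F,\qquad\Lambda=\log n+\frac Bn+\|\E P-P_\star\|_F^2+d\,\|[A^-]-A_\star\|^2 .
\end{equation}
Let $\cE=I-(\lambda I+G+H_{A^-})R$. Since $P_\star^{-1}=\lambda I+H_{A_\star}$, we have
\begin{equation}\label{ident}
I-GR=P_\star^{-1}R+\cE+H_{A^--A_\star}R,
\end{equation}
and therefore
\[
M=(P-\E P)(I-GR)+P_\star\cE+(\E P-P_\star)(I-GR)+P_\star H_{A^--A_\star}R .
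\]
The last two terms have Frobenius norm at most $C\sqrt\Lambda$.

For the first term, condition on all the training data and apply \eqref{adm}. Its pairing with $\Phi$ has $L^q$ norm at most $C\sqrt{q/d}\|\Phi\|_F$ for every $q\ge1$. The same holds given $(D_f^-,u_1)$, because $U_1$ is a function of the training data. We then condition on $u_2$ using (F5) with $h=\log(n^4N_2)\le Cd\log n$. The resulting bound is $C\sqrt{p/d+\log n}\,\|\Phi\|_F$.

For the second term, apply Lemma~\ref{res} given $D_f^-$, with $\cI$ the retain indices and with $J_i$ replaced by zero. The pairing with $\Phi$ has $L^q$ norm at most $C\sqrt{q/n+\log n}\,\|\Phi\|_F$. We then condition on $(u_1,u_2)$ using (F5) with $h=\log(n^8N_1N_2)\le B+Cn\log n$. The resulting bound is $C\sqrt{(p+B)/n+\log n}\,\|\Phi\|_F$. This proves \eqref{spread}. By \eqref{loo2} and \eqref{es}, we also have $\E\Lambda\le Cns^4\beta$.

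\medskip\noindent\textbf{Stage 3: bounding the information.}
Let $\omega_1=MJ_i\bar v/n$ if $(D_f^-,U)$ is good, and $\omega_1=0$ otherwise. Put $\omega_2=\vartheta-U_2-\omega_1$. By \eqref{expand2}, and by Cauchy--Schwarz on the event that the value is not good, $\E\|\omega_2\|^2\le C/n^2$. Split $\xi=\zeta_1+\zeta_2$ into two independent $N(0,s^2I/(2n))$ vectors, so that
\[
\vartheta+\xi=U_2+(\omega_1+\zeta_1)+(\omega_2+\zeta_2).
\]
Given $(D_f,U)$, we compare the pair $(\omega_1+\zeta_1,\omega_2+\zeta_2)$ with $(\zeta_1,\zeta_2)$ by the chain rule for the KL divergence. Given $(D_f^-,U)$, the example $z_i$ has its original distribution and is independent of $M$. Hence Lemma~\ref{mix} and \eqref{spread} bound the expected contribution of the first component by $C\E\Lambda/(ns^4)$. By (F6), applied conditionally on the first component, the second one contributes at most $n\E\|\omega_2\|^2/s^2$. By data processing,
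\[
\E\,\KL\big(\Law(\vartheta+\xi\mid D_f,U)\,\|\,N(U_2,s^2I/n)\big)\le C\beta .
\]
The conditional law of $U$ given $(D_f,W)$ does not depend on $z_i$. We average over it and use joint convexity of the KL divergence:
\[
\E\,\KL\big(\Law(\vartheta+\xi\mid D_f,W)\,\|\,\Law(U_2+\xi\mid D_f^-,W)\big)\le C\beta .
\]
The second law does not depend on $z_i$, so the left-hand side is at least $I(\vartheta+\xi;z_i\mid D_f^-,W)$. The total variation bound follows from Pinsker's inequality, since replacing $U_2$ with $\vartheta^-$ costs at most $n^{-3/2}/s$.

Finally, $z_1,\dots,z_m,W$ are independent. Therefore,
\[
I(\vartheta+\xi;D_f\mid W)=\sum_{i\le m}I\big(z_i;\vartheta+\xi,W,(z_j)_{j<i}\big)\le\sum_{i\le m}I\big(z_i;\vartheta+\xi\mid W,(z_j)_{j\le m,\,j\ne i}\big)\le Cm\beta .\qedhere
\]
\end{proof}

\subsection{Remaining proof of Theorem~\ref{main}}

\paragraph{Utility.} We have $\|g\|^2\le K^2mn^{-2}\|\sum_{j\le m}J_jJ_j^\T\|$. By (F2), $\E\|g\|^2\le Cm(m+d)/n^2$. The gradient of $F-L_f$ at $\theta_0$ equals $-g$, so
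\[
\lambda\|\theta_r-\theta_0\|\le\|g\|\le(\lambda+K\|\bJ\|^2/n)\|\theta_r-\theta_0\|.
\]
Together with $\|\theta_T'-\theta_0\|\le\|g\|/\lambda$ and (F2), this proves (c).

\paragraph{Mutual information.} Put $P=P(A_\star)$, $\vartheta=\theta_0+Pg$ and $\omega=(P(A)-P)g$. We have $\|g\|^2\le Cm/n$ with probability at least $1-e^{-n}$, and $\|g\|^2\le Cm$ always. Applying \eqref{lip} given $A$ and the training data, we obtain
\[
\E\|\omega\|^2\le C\,\frac mn\big(\E\|A-A_\star\|^2+1/n\big)\le Cm\varepsilon/n .
\]
Split the noise into two halves again, so that $\tht=(\vartheta+\zeta_1)+(\omega+\zeta_2)$. Then
\[
I(\tht;D_f\mid W)\le I(\vartheta+\zeta_1;D_f\mid W)+I(\omega+\zeta_2;D_f\mid W,\vartheta+\zeta_1).
\]
The first term is at most $Cm\varepsilon/s^4$, by Proposition~\ref{one} with $s/\sqrt2$ in place of $s$ and by \eqref{bias2}. The second is at most $n\E\|\omega\|^2/s^2$, by (F6). This proves (a).

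\paragraph{Connecting to retraining.} Since $\varepsilon\ge1/n$, part (b) is trivial unless $m\le\sqrt n$. Removing $\omega$ from the output costs at most $\sqrt n\,\E\|\omega\|/s\le C\sqrt{m\varepsilon}/s$ in total variation. For $0\le l\le m$, let $\vartheta^{(l)}$ be defined as $\vartheta$, with the same $P$, for the training set in which $J_1,\dots,J_l$ are replaced by zero. This is equivalent to deleting these examples, so $\vartheta^{(0)}=\vartheta$ and $\vartheta^{(m)}=\theta_r$.

Each of these training sets satisfies Condition~\ref{cond}. By \eqref{loo2}, its own matrix $A_\star^{(l)}$ is within $Cl/n\le C/\sqrt n$ of $A_\star$. By \eqref{bias2}, the corresponding $\beta$ in Proposition~\ref{one} is at most $C\varepsilon/s^4$. The examples that are already deleted are independent of everything else, so adjoining them does not change the total variation. Hence the laws of $(\vartheta^{(l-1)}+\xi,D_f,W)$ and $(\vartheta^{(l)}+\xi,D_f,W)$ are within $C\sqrt\varepsilon/s^2$. Summing over $l$ proves (b). \qed

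\section{Proof of Proposition~\ref{calib}}\label{app_calib}

\paragraph{With saved statistics.} By \eqref{hw} and the definition of $\Delta$, we have $\|\widetilde\Gamma-\Gamma(R_0)\|_{L^2}\le C(1+\Delta)\sqrt d/n$. By (F3), the same bound holds for $A-A_0$. It remains to use \eqref{es}.

\paragraph{With nothing saved.} Define $A_{all}=\frac1n\sum_{j\le n}\psi(S_j,\Gamma(R_0))$ and $A_\circ=\E A_{all}$. By symmetry, $A_\star=(1-m/n)A_\circ$. By \eqref{es} with $m=0$, we have $\|A_{all}-A_\circ\|_{L^2}\le C/\sqrt n$. For $A\in\cS$, put
\[
\cT(A)=\Gamma\big((H_A+\lambda I)^{-1}\big),\qquad\cF(A)=\frac1m\sum_{j\le m}\psi(S_j,\cT(A)).
\]

\textit{An approximate fixed point.} Let $R_\circ=(H_{A_\circ}+\lambda I)^{-1}$ and $\cE=I-(\lambda I+H_{A_{all}})R_0$. Then
\[
R_\circ-R_0=R_\circ\big(\cE+H_{A_{all}-A_\circ}R_0\big).
\]
Lemma~\ref{res} with $\cI=\{1,\dots,n\}$, together with (F1), gives $\|\cT(A_\circ)-\Gamma(R_0)\|_{L^2}\le C\sqrt{\log n/n}$. The matrices $\psi(S_j,\Gamma(R_0))$ are bounded and exchangeable. By the variance formula for sampling without replacement, the average of the first $m$ of them is within $C/\sqrt m$ of $A_{all}$ in $L^2$. Therefore,
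\begin{equation}\label{fp}
\|\cF(A_\circ)-A_\circ\|_{L^2}\le C\big(m^{-1/2}+\sqrt{\log n/n}\big).
\end{equation}

\textit{Contraction.} Let $\nu=\lambda/K$, so that $\nu H_I\preceq\lambda I$. We use the Thompson metric after a shift: $\varrho(A,A')$ is the least $t\ge0$ such that $e^{-t}(A'+\nu I)\preceq A+\nu I\preceq e^t(A'+\nu I)$. On $\cS$, it is equivalent to the norm distance up to constants. Let $\varrho(A,A')=t$. Then
\[
H_A+\lambda I=H_{A+\nu I}+(\lambda I-\nu H_I)\preceq e^t(H_{A'}+\lambda I),
\]
so $\cT(A)\succeq e^{-t}\cT(A')$. The formula in (F3) now gives $\cF(A')\succeq e^{-t}\cF(A)$. Put $q=K/(K+\nu)$. For $a\in[0,K]$, the weighted AM--GM inequality gives $e^{-t}a+\nu\ge e^{-qt}(a+\nu)$. Hence $\cF(A')+\nu I\succeq e^{-qt}(\cF(A)+\nu I)$. Exchanging $A$ and $A'$, we see that $\cF$ contracts $\varrho$ by the factor $q$.

\textit{The iteration.} Condition on $A^{(l)}$ and the training data. We may symmetrize $P(A^{(l)})$, since this does not change the projection. By \eqref{hw}, \eqref{adm}, \eqref{bias} and $\Delta=0$, the matrix being projected is within $C/\sqrt n$ of $\cT(A^{(l)})$ in $L^2$. The projection does not increase the Frobenius distance to $\cT(A^{(l)})\succeq0$. By (F3), $\|A^{(l+1)}-\cF(A^{(l)})\|_{L^2}\le C/\sqrt n$. Combining this with \eqref{fp},
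\[
\|\varrho(A^{(l+1)},A_\circ)\|_{L^2}\le q\,\|\varrho(A^{(l)},A_\circ)\|_{L^2}+C\big(m^{-1/2}+\sqrt{\log n/n}\big).
\]
Since $q^L\le1/n$, the claim follows. \qed

\section{Proof of Theorem~\ref{converse}}\label{app_conv}

A bounded deterministic matrix is admissible, so the upper bound follows from Proposition~\ref{one}. For the lower bound, we construct a membership test. Put $Q=(P-P_\star)P_\star^{-1}$ and $\Psi=Q\,\E R_0$. By operator convexity of the inverse, $\E R_0\succeq I/(\lambda+K^2)$. Hence $\|\Psi\|\le C$ and $\|\Psi\|_F^2\ge cn\delta_P$. Fix $i\le m$, let $\Sigma_i=\E J_iJ_i^\T$, and consider
\[
X=-y_i\langle\Psi J_i,\tht-\E\tht\rangle .
\]
By stationarity, $\lambda\|\theta_0\|\le K\|\bJ\|/\sqrt n$, and the same bound holds for $\|\nabla L_f(\theta_0)\|$. Thus $\theta_0$, $\tht$ and their leave-one-out versions are $O_*(1)$. In particular, $J_i^\T\theta_0=J_i^\T\theta^-+J_i^\T(\theta_0-\theta^-)=O_*(1)$. For the logistic loss this implies $\E|v_i|\ge c$, and we also have $-y_iv_i=|v_i|$.

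In the notation of Proposition~\ref{one}, Eqs.~\eqref{expand} and \eqref{hw} give
\[
X=-y_i\langle\Psi J_i,\vartheta^-+\xi-\E\tht\rangle+\frac{|v_i|}{n}\langle\Psi\Sigma_i,M\rangle+O_*(n^{-1/2}).
\]
By (F1), $X=O_*(1)$. By independence, the mean of the first term is at most $C\|\E y_iJ_i\|\,\|\E\vartheta^--\E\vartheta\|\le C/\sqrt n$ in absolute value. For the second term, \eqref{ident} gives
\[
M=QR+P\cE+PH_{A^--A_\star}R .
\]
We apply \eqref{loo2} and \eqref{es} to the first and third summands, and Lemma~\ref{res} to the second. The hypothesis of that lemma on the forget Jacobians fails with probability at most $e^{-n}$, which is negligible because $\|\cE\|\le Cn$ always. We obtain
\[
\|\langle\Psi\Sigma_i,M-\Psi\rangle\|_{L^2}\le C\sqrt{n\log n}.
\]
Since $\langle\Psi\Sigma_i,\Psi\rangle\ge\|\Psi\|_F^2/K$, it follows that $\E X\ge c\delta_P-C\sqrt{\log n/n}$.

Let $\mu$ be the joint law of $(\tht,z_i)$, and let $\mu'$ be the product of its marginals. Under $\mu'$, the statistic $X$ has mean zero and bounded second moment. By Cauchy--Schwarz,
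\[
(\E_\mu X-\E_{\mu'}X)^2\le2\big(\E_\mu X^2+\E_{\mu'}X^2\big)\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le C\,\KL(\mu\,\|\,\mu')=C\,I(\tht;z_i).
\]
The examples are independent, so $I(\tht;D_f)\ge\sum_{i\le m}I(\tht;z_i)$. This proves the lower bound. \qed

\paragraph{The three examples.} The eigenvalues of $P_\star$ are $1/(A_\star\sigma_l+\lambda)\ge c$, where $\sigma_l$ are the eigenvalues of $\Sigma$. This gives $\delta_P=\Omega(1)$ in the first two cases. For the third, the bound $J_j^\T\theta_0=O_*(1)$ holds for retain examples as well, so $\E S_j\ge c$. Since $\Gamma(R_0)\le C$ and $m\le n/2$, we get $A_\star\ge c$. The differences between eigenvalues of $P_\star$ are then at least $c$ times those of $\Sigma$ in absolute value. Hence $\|\gamma I-P_\star\|_F^2\ge c\|\Sigma-(\tr\Sigma/d)I\|_F^2$ for every $\gamma$.

\end{document}
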